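\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\Ag}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\val}{\mathit{val}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\commit}{\mathsf{commit}}
\newcommand{\adopt}{\mathsf{adopt}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Agreement Outside the Vat:\\ Which Timely Channels Permit Byzantine
Consensus with Perfect Clocks and $n>3f$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Agreement Outside the Vat}
\institute{}
\maketitle

\begin{abstract}
Agents with perfect clocks can tolerate byzantine faults in reaching consensus
if all channels are timely, but not if none is. We locate the boundary between
these extremes. We consider all timing assumptions that list the possible
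combinations of a set of faulty agents, a set of directed channels with a known
delay bound, and a set of directed channels with an unknown one, the other
channels being reliable but asynchronous. Provided that no three fault sets
cover all agents ($n>3f$ in the threshold case), we prove that deterministic
binary consensus is solvable if and only if a finite combinatorial obstruction
is absent. The obstruction is a collective form of the brain-in-a-vat scenario.
For $n>3f$ and perfect clocks, this answers an open question of Giridharan et
al.\ on granular synchrony. In the same setting it shows that exactly $f+1$
eventual sources are needed, and that consensus is possible without any
bisource.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Whether a distributed system with faulty agents can reach consensus depends on
what is assumed about time. With lock-step rounds and without signatures,
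$n$~agents tolerate $f$ byzantine ones precisely if $n>3f$~\cite{PSL80}. With
asynchronous channels, no deterministic protocol tolerates even one
crash~\cite{FLP85}, and making the agents synchronous does not
help~\cite{DDS87}.

Building on the epistemic framework of~\cite{KPSF19}, Schl\"ogl, Schmid, and
Kuznets~\cite{SSK20} took the lock-step model apart into separate
\emph{extensions}, such as synchronous agents and reliable communication, and
studied how these can be recombined. Their time-bounded communication extension
gives each directed channel its own, possibly infinite, delay bound. They also
established two facts about lock-step systems that pull in opposite directions.
An agent may be a \emph{brain in a vat}, whose perceptions are detached from
what the others do, in spite of perfect clocks. Yet a message that misses a
known deadline lets a correct agent detect a fault.

This decomposition raises a question: which combinations of timely channels are
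enough for consensus? We answer it for channels whose type is fixed throughout
a run, and both facts enter the answer. Missed deadlines narrow down the sets of
agents that can still be suspected of being faulty. A \textbf{vat} is, roughly,
a group that contains every agent who cannot be silenced and that, together with
everybody it hears in time, can still be suspected. Such a group may keep
sending punctual messages while behaving as though nothing reached it from
outside.

\head{Related work.}
Dwork, Lynch, and Stockmeyer~\cite{DLS88} showed that unknown bounds on all
channels suffice for $n>3f$. For crash faults and a correct majority, one correct
\emph{source}, an agent with $f$ eventually timely outgoing channels, is
enough~\cite{ADFT04}, and these channels may even move~\cite{HMSZ09}. For
byzantine faults, Aguilera et al.~\cite{ADFT06} used a correct \emph{bisource},
all of whose incoming and outgoing channels are eventually timely. Bouzid,
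Most\'efaoui, and Raynal~\cite{BMR15} reduced this to channels from $f$ correct
agents and to $f$ correct agents. They derive the minimality of this assumption
from a result for bidirectional channels.

That result, due to Baldellon, Most\'efaoui, and Raynal~\cite{BMR11}, is one of
the two closest to ours. It treats a synchrony assumption as a set of possible
graphs, as we do, and characterizes solvability through connected components
when all timely links are bidirectional and only eventually timely. The other is
due to Giridharan et al.~\cite{GACNR24}, who mix synchronous, partially
synchronous, and asynchronous bidirectional links. For byzantine faults and
signed messages, they give a condition for protocols that do not know the graph,
and they leave the exact condition for protocols that know it as an open
question. We are not aware of an earlier characterization for directed channels.

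\head{Main contributions.}
We consider deterministic binary consensus among agents with perfect clocks,
under the proviso that no three possible fault sets cover all agents. We prove
that it is solvable iff there is no vat (Theorem~\ref{thm:main}). The theorem
covers directed channels, any mixture of known, unknown, and absent bounds, and
any degree of uncertainty about which channel is of which type. The protocol
uses no signatures, and the impossibility holds even with them. For $n>3f$ and
$f\ge1$, it has the following consequences.
\begin{itemize}
\item For a known graph of bidirectional links, solvability is equivalent to an
explicit condition on vertex covers (Corollary~\ref{cor:undirected}). This
answers the question of~\cite{GACNR24} for $n>3f$ and perfect clocks.
\item A timely clique in an otherwise asynchronous system needs exactly $2f$
agents if its bound is known, and $2f+1$ if not (Corollary~\ref{cor:island}).
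\item Exactly $f+1$ correct sources are needed (Corollary~\ref{cor:sources}).
In particular, consensus can be solvable although no agent has both an incoming
and an outgoing timely channel.
\end{itemize}
Our concern is solvability, and the protocol is far from efficient.

\head{Paper organization.}
Sect.~\ref{sec:model} fixes the model, and Sect.~\ref{sec:vats} defines vats and
states the characterization. Its two directions are proved in
Sects.~\ref{sec:lower} and~\ref{sec:upper}. Sect.~\ref{sec:special} treats
particular assumptions, and Sect.~\ref{sec:conclusions} concludes. Some standard
asynchronous primitives are verified in Appendix~\ref{sec:appendix}.

\section{The Basic Model}
\label{sec:model}

We use a pared-down version of the setting of~\cite{SSK20}, with byzantine
synchronous agents, reliable communication, and every round synced.

\head{Agents, rounds, and runs.}
The set of agents is $\Ag=\{1,\dots,n\}$. A \textbf{channel} is a pair $(u,v)$
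of distinct agents, with \emph{tail} $u$ and \emph{head} $v$. Round
$t\in\mathbb N$ leads from time $t$ to time $t+1$. In each round, every agent
sends one finite message on each of its outgoing channels and then receives some
of the messages sent to it so far. Its \textbf{local state} consists of its
identity, its input bit, and, for each past round, the messages received and
their senders. A \textbf{protocol} determines messages and decisions as
functions of the local state. Agents thus know the time, and we may assume that
every message carries the number of its round. A message sent in round $t$ and
received in round $t+d$ has \textbf{delay}~$d$.

A \textbf{run} has a fixed set of \textbf{faulty} agents. These may follow the
protocol, send arbitrary messages or none, and act as if they had perceived
anything whatsoever. The other agents are \textbf{correct}. They follow the
protocol and receive only messages that the stated sender has sent, and every
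message between two of them is eventually received.

\head{Timing assumptions.}
Fix a constant $\delta\in\mathbb N$, known to all agents.

\begin{definition}
A \textbf{scenario} is a triple $s=(F_s,K_s,E_s)$, where $F_s\subseteq\Ag$ and
$K_s,E_s$ are sets of channels without endpoints in $F_s$. A run
\textbf{conforms} to $s$ iff its set of faulty agents is $F_s$, all delays on
$K_s$ are at most $\delta$, and the delays on $E_s$ are bounded by a constant
that may depend on the run. A \textbf{timing assumption} is a nonempty set $\M$
of scenarios. It satisfies $\mathcal Q^3$ iff
$F_s\cup F_{s'}\cup F_{s''}\ne\Ag$ for all $s,s',s''\in\M$.
\end{definition}

\begin{example}
For a set $L$ of channels, let $L-F$ consist of those without an endpoint in
$F$. A fixed network with a known bound on $K$, unknown bounds on $E$, and at
most $f$ faulty agents is described by
\[
\M(K,E,f):=\{(F,\,K-F,\,E-F)\mid F\subseteq\Ag,\ |F|\le f\}.
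\]
Here the condition $\mathcal Q^3$ of Hirt and Maurer~\cite{HM00} says that
$n>3f$. Without signatures, this is necessary even in lock-step
systems~\cite{PSL80}.
\end{example}

\head{Consensus.}
A protocol \textbf{solves consensus} under $\M$ iff, in every run that conforms
to a member of $\M$, all correct agents irrevocably decide the same bit, and this
bit is $b$ if all correct agents have input $b$. The protocol may depend on
$\M$, but the agents are not told the scenario.

\section{Vats}
\label{sec:vats}

For a set $L$ of channels, let $\Out_L(p)$ be the set of agents reachable from
$p$ along~$L$, and let $\In_L(A)$ be the set of agents from which a member of
$A$ is reachable along~$L$. Paths of length zero count in both cases.

\begin{definition}
\label{def:hyp}
A \textbf{hypothesis} is a pair $(\Sc,s^\circ)$ with
$s^\circ\in\Sc\subseteq\M$. Its \textbf{timely channels} are
\[
T:=E_{s^\circ}\cup\bigcup_{s\in\Sc}K_s .
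\]
Relative to this hypothesis,
\begin{enumerate}[(a)]
\item a set of agents is \textbf{suspect} iff it is contained in $F_s$ for some
$s\in\Sc$;
\item a scenario $s\in\Sc$ \textbf{mutes} an agent $p$ iff
$\Out_T(p)\subseteq F_s$;
\item the \textbf{informants} of $A\subseteq\Ag$ in $s\in\Sc$ form the set
$W_s(A):=\In_{T\cup E_s}(A)$.
\end{enumerate}
\end{definition}

One should think of $\Sc$ as the scenarios that the agents can never rule out,
and of $s^\circ$ as the true one. An adversary that wants to keep all of $\Sc$
possible must respect every $K_s$ with $s\in\Sc$, and eventually also
$E_{s^\circ}$.

\begin{definition}[Vat]
\label{def:vat}
A \textbf{vat} for a hypothesis $(\Sc,s^\circ)$ is a possibly empty set
$A\subsetneq\Ag$ such that every agent outside $A$ is muted by some $s\in\Sc$
for which $W_s(A)$ is suspect.
\end{definition}

Since $A\subseteq W_s(A)$ and some agent lies outside $A$,
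\begin{equation}
\label{eq:vat}
\text{a vat is suspect and contains every agent that no $s\in\Sc$ mutes.}
\end{equation}

\begin{theorem}
\label{thm:main}
Let the timing assumption $\M$ satisfy $\mathcal Q^3$. In the model of
Sect.~\ref{sec:model}, consensus is solvable under $\M$ iff no hypothesis has a
vat.
\end{theorem}

The two directions are Theorems~\ref{thm:lower} and~\ref{thm:upper}. Note that
the condition is finite and does not involve $\delta$. Throughout
Sects.~\ref{sec:lower} and~\ref{sec:upper}, we assume $\mathcal Q^3$.

\section{Impossibility in the Presence of a Vat}
\label{sec:lower}

As in V\"olzer's proof~\cite{Vol04} of the result of~\cite{FLP85}, we maintain
two nearly identical histories that lead to different decisions, and we extend
them by a connectivity argument in the style of~\cite{MR02}. Such arguments
silence the agents who know the difference. This may be impossible for a member
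of the vat. We therefore make sure that the difference never arises inside the
vat, while still delivering the messages addressed to it, if only after a long
delay.

Suppose that a protocol solves consensus under $\M$ and that $A$ is a vat for
$(\Sc,s^\circ)$. The set $\In_T(A)$ has the same informants as $A$. Hence it is
suspect, differs from $\Ag$, and is again a vat. So we may assume $A=\In_T(A)$.
For each $p\notin A$, choose $s(p),u(p)\in\Sc$ such that
\[
Q_p:=\Out_T(p)\subseteq F_{s(p)}
\qquad\text{and}\qquad
V_p:=W_{s(p)}(A)\subseteq F_{u(p)} .
\]
No channel of $T$ leaves $Q_p$, and no channel of $T\cup E_{s(p)}$ enters $V_p$
from outside. Moreover,
\begin{equation}
\label{eq:apart}
p\notin V_p,\quad\text{and every $v\notin V_p$ satisfies $v\notin A$ and
$Q_v\cap V_p=\varnothing$.}
\end{equation}
For the first claim, no channel of $E_{s(p)}$ has its tail in $Q_p$. A path from
$p$ along $T\cup E_{s(p)}$ thus uses only $T$ and cannot reach $A=\In_T(A)$.
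The second claim follows from $A\subseteq V_p=\In_T(V_p)$.

\head{Histories and regimes.}
A \textbf{history} is a finite execution in which all agents follow the protocol
and all messages on $T$ have delay $0$. For a set $g\supseteq T$ of channels,
$h\cdot g$ extends $h$ by one round in which exactly the channels of $g$ are
\emph{open}. An open channel delivers all its pending messages, including the
current one, and the other channels deliver nothing.

An infinite execution of this kind becomes a run once we declare a set of agents
faulty, provided that every message that is never received has a faulty
endpoint. A missing or late message with a faulty endpoint is regarded as
withheld by its sender or set aside by its receiver.

For $p\notin A$, we write $h\sim_p h'$ iff $h$ and $h'$ have equal length and
all agents outside $Q_p$ have the same local state in both.

\begin{definition}
A \textbf{regime} is a pair $\rho=(q,L)$ with $q\notin A$ and
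$L\in\{T,\,T\cup E_{s(q)}\}$. A \textbf{$\rho$-graph} is a set $g\supseteq T$
of channels that contains, among the channels with head in $V_q$, exactly those
of $L$. We denote the largest $\rho$-graph by $D$. For $p\notin A$, we obtain
$D_p$ from $D$ by deleting all channels from $Q_p$ to $\Ag\setminus Q_p$. Such a
$p$ \textbf{fits} $\rho$ iff $L=T$ or $p\notin V_q$.
\end{definition}

If $p$ fits $\rho$, then $D_p$ is a $\rho$-graph. Indeed, no channel of $T$ is
deleted. If $p\notin V_q$, no channel of $L$ with head in $V_q$ is deleted
either, because its tail lies in $V_q$, which is disjoint from $Q_p$
by~\eqref{eq:apart}. Further,
\begin{equation}
\label{eq:hide}
h\sim_p h'\quad\text{implies}\quad h\cdot D_p\sim_p h'\cdot D_p ,
\end{equation}
because agents outside $Q_p$ hear only from one another in the added round, and
their local states determine which messages between them are pending.

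For any history $h$, the execution $h\cdot D\cdot D\cdots$ conforms to $u(q)$
when $F_{u(q)}$ is declared faulty: we have $K_{u(q)}\subseteq T$, and every
channel with a correct head is open after $h$. Let $\val_\rho(h)$ be the bit that
the agents outside $F_{u(q)}$ decide in this run.

\begin{definition}
A tuple $(h,h',p,\rho)$ is \textbf{critical} iff $h\sim_p h'$, the agent $p$
fits $\rho$, and $\val_\rho(h)\ne\val_\rho(h')$. A message sent in $h$ is
\textbf{common} iff, at the time of sending, its sender had the same local state
in $h$ and $h'$.
\end{definition}

\begin{lemma}[Collective Brain-in-a-Vat Lemma]
\label{lem:step}
Let $(h,h',p,\rho)$ be critical, with $\rho=(q,L)$. Put
$\rho^+:=(p,\,T\cup E_{s(p)})$ if $q=p$, and $\rho^+:=(p,T)$ otherwise. There is
a critical tuple $(x,x',p^+,\rho^+)$ of strictly longer histories in which all
common messages of $h,h'$ have been received and one of the following holds:
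\begin{enumerate}[(i)]
\item $p^+=p$, and $x,x'$ extend $h,h'$, respectively, by rounds in which all
channels of the $\rho$-graph $D_p$ are open;
\item $x$ and $x'$ both extend $h$, or both extend $h'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define graphs $\Gamma_0,\Gamma_1,\dots$ whose vertices are histories and
whose edges are labeled by agents. The graph $\Gamma_0$ consists of the edge
$\{h,h'\}$ with label $p$, which we call \emph{old}. The vertices of
$\Gamma_{j+1}$ are all $y\cdot g$ with $y$ a vertex of $\Gamma_j$ and $g$ a
$\rho$-graph. There are two kinds of edges.
\begin{itemize}
\item Each edge $\{y,y'\}$ of $\Gamma_j$ with label $v$ yields the edge
$\{y\cdot D_v,\,y'\cdot D_v\}$ with label~$v$. It is old iff $\{y,y'\}$ is.
\item If two $\rho$-graphs $g,g'$ differ in a single channel, with head $v$,
then $\{y\cdot g,\,y\cdot g'\}$ is an edge with label $v$. It is not old, and
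necessarily $v\notin V_q$.
\end{itemize}
All labels fit $\rho$, so this is well defined. By~\eqref{eq:hide} and induction,
the ends of an edge with label $v$ are related by $\sim_v$. An edge that is not
old has its label outside~$V_q$, and its ends extend the same one of $h,h'$.
Every $\Gamma_j$ is connected, again by induction: edges of the second kind
connect all extensions of a fixed $y$, and edges of the first kind link the
extensions of adjacent vertices.

Choose $N$ such that all agents outside $F_{u(q)}$ have decided in $h\cdot D^N$
and in $h'\cdot D^N$. For a vertex $y$ of $\Gamma_{N+1}$, let $\hat y$ be
obtained by additionally delivering, in the last round, all common messages of
$h,h'$ that are still pending. These messages were sent in every $y$, and the
local state of the receiver determines which of them it lacks. Hence
$y\sim_v y'$ implies $\hat y\sim_v\hat y'$.

By $\mathcal Q^3$, some agent lies outside $F_{u(q)}\cup F_{u(p)}$. It has
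decided $\val_\rho(h)$ in $h\cdot D^N$, and it is correct in the runs that define
$\val_{\rho^+}$. Thus $\val_{\rho^+}(\hat y)=\val_\rho(h)$ for
$y=h\cdot D^{N+1}$, and likewise for $h'$. Since $\Gamma_{N+1}$ is connected, it
has an edge $\{y,y'\}$ with $\val_{\rho^+}(\hat y)\ne\val_{\rho^+}(\hat y')$.
Take $\{x,x'\}:=\{\hat y,\hat y'\}$, and let $p^+$ be the label of this edge.

If $q\ne p$, every label fits $\rho^+=(p,T)$. If $q=p$, every label lies outside
$V_p$, the old one by~\eqref{eq:apart}, and so fits $\rho^+$. The new tuple is
therefore critical. It satisfies (i) if the edge is old, and (ii) otherwise.
\qed
\end{proof}

\begin{theorem}
\label{thm:lower}
If $\M$ satisfies $\mathcal Q^3$ and some hypothesis has a vat, then no protocol
solves consensus under $\M$.
\end{theorem}

\begin{proof}
We continue with the protocol and the vat fixed above. Take any $q\notin A$ and
let $\rho_0:=(q,T)$. Histories of length $0$ are input vectors. Start with all
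inputs $0$ and change the inputs outside $V_q$ to $1$, one at a time. By the
requirement on unanimous inputs, $\val_{\rho_0}$ starts at $0$ and ends at $1$.
Some single change therefore gives a critical tuple $(h_0,h'_0,p_0,\rho_0)$.

Iterating Lemma~\ref{lem:step} gives critical tuples $(h_k,h'_k,p_k,\rho_k)$ for
all $k$. Each of $h_{k+1},h'_{k+1}$ extends one of $h_k,h'_k$. By K\"onig's
lemma, some infinite execution $r$ has a prefix in every pair. We claim that $r$
can be made to conform to some $s\in\Sc$.

Suppose first that (ii) occurs infinitely often. If it occurs in the step from
$k$ to $k+1$, then both $h_{k+1}$ and $h'_{k+1}$ agree with $r$ up to the length
of $h_k$. All messages sent until then are common and are received in the
following step. So every message of $r$ is received. As
$K_{s^\circ}\cup E_{s^\circ}\subseteq T$, the claim holds with $s=s^\circ$.

Otherwise, (i) occurs in all late steps. Then $p_k$ is eventually a fixed agent
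$p$, and $\rho_k=(p,\,T\cup E_{s(p)})$ from two steps later on. For this regime,
$D_p\supseteq E_{s(p)}$, so the channels of $E_{s(p)}$ are eventually always
open. Every message sent by an agent outside $Q_p$ is common in all late pairs,
and so is received. As $Q_p\subseteq F_{s(p)}$ and $K_{s(p)}\subseteq T$, the
claim holds with $s=s(p)$.

Hence, for some $k$, all agents outside $F_s$ have decided in one of $h_k,h'_k$.
Write $\rho_k=(q',L)$. By $\mathcal Q^3$, there is an agent outside
$F_s\cup F_{s(p_k)}\cup F_{u(q')}$. It has the same local state in $h_k$ and
$h'_k$, so it has decided the same bit in both. It is correct in the runs that
define $\val_{\rho_k}$. Thus $\val_{\rho_k}(h_k)=\val_{\rho_k}(h'_k)$, a
contradiction. \qed
\end{proof}

\begin{remark}
\label{rem:robust}
In all runs used above, channels are FIFO, delays on $K_s$ are~$0$, delays on
$E_s$ are eventually $0$, and faulty agents merely withhold or set aside
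messages. So the theorem remains true with ideal signatures, and also if unknown
bounds are replaced by known bounds that hold from an unknown time on.
\end{remark}

\section{Consensus in the Absence of Vats}
\label{sec:upper}

We now assume that no hypothesis has a vat. The protocol tries all hypotheses in
turn, forever. It must never get stuck under a wrong hypothesis, and it must
produce a common bit under the right one. The absence of vats is used only
through the following lemma.

\begin{lemma}
\label{lem:rank}
For every hypothesis $(\Sc,s^\circ)$, there are an enumeration $s_1,\dots,s_m$
of $\Sc$ and sets $N_1\subseteq\dots\subseteq N_m\subseteq\Ag$ such that, for
each $\ell$, the scenario $s_\ell$ mutes no member of $N_\ell$ and
$W_\ell:=W_{s_\ell}(N_\ell)$ is not suspect.
\end{lemma}

\begin{proof}
Given $s_1,\dots,s_{\ell-1}$, let $N_\ell$ be the set of agents muted by none of
the remaining scenarios. These sets grow with $\ell$. If $N_\ell=\Ag$, any
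remaining scenario serves as $s_\ell$, since $\Ag$ is not suspect. Otherwise, as
$N_\ell$ is not a vat, there is $p\notin N_\ell$ such that $W_s(N_\ell)$ is not
suspect for any $s\in\Sc$ that mutes $p$. Let $s_\ell$ be a remaining scenario
that mutes $p$. \qed
\end{proof}

We call $1,\dots,m$ the \textbf{levels}. For each level $\ell$ and each
$w\in W_\ell$, fix a simple path $P_{\ell,w}$ along $T\cup E_{s_\ell}$ from $w$
to a member of $N_\ell$.

The idea is that the agents of $N_\ell$ keep trying to take a punctual snapshot
of the memories of $W_\ell$. Levels act like the ballots of Paxos~\cite{Lam98},
with lower levels inheriting the results of higher ones. Nobody promises to
ignore a ballot, however. Instead, an agent uses timestamps, in the spirit
of~\cite{Lam84}, to check that a result was widely remembered before any lower
level succeeded. If $s_\ell$ is the true scenario, the snapshots of level $\ell$
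eventually succeed, and those of all lower levels can be inspected.

\head{Asynchronous primitives.}
The following tools are standard. A proof for general fault sets is given in
Appendix~\ref{sec:appendix}.

\begin{lemma}
\label{lem:tools}
Under $\mathcal Q^3$, any number of instances of the following can be
implemented without timely channels.
\begin{enumerate}[(a)]
\item \textbf{Reliable broadcast.} At most one value is delivered by correct
agents, and if one of them delivers it, all eventually do. If the sender is
correct, exactly the value it broadcasts is delivered.
\item \textbf{Offers.} A bit accepted by a correct agent was offered by a correct
agent and is eventually accepted by all correct agents. If each correct agent
offers a bit, some bit is accepted.
\item \textbf{Adopt-commit.} If each correct agent calls it with a bit, each
obtains a pair in $\{\adopt,\commit\}\times\{0,1\}$. If all call it with $b$, all
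obtain $(\commit,b)$. If one obtains $(\commit,b)$, all obtain the bit $b$.
\end{enumerate}
\end{lemma}

\head{Memories and reports.}
A \textbf{walk} is a nonempty sequence of at most $2n$ agents in which
consecutive agents differ. \textbf{Items} are defined inductively and are of two
kinds. An \textbf{offer} is a pair $(k,b)$ of a phase number and a bit. A
\textbf{$t$-report of $v$} is a table, tagged with $(v,t)$, that has one entry
for each walk ending in~$v$. An entry is a finite set of items or $\bot$. The
entry for the trivial walk $(v)$ must not be $\bot$ and is called the
\textbf{declared memory}. Offers have \emph{depth} $0$, and the depth of a report
exceeds by one the largest depth of its entries. Here a finite set has the
largest depth of its members, and $\varnothing$ and $\bot$ have depth $0$.

Each agent keeps a growing finite set of items, its \textbf{memory}, which is
initially empty. It forever performs the following in the background, for every
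$t\in\mathbb N$.
\begin{enumerate}
\item The last agent of a walk $P$ with $j$ channels fixes a value $e(P,t)$ at
time $t+j(t+\delta+1)$ and at once sends it to everybody, labeled $(P,t)$. If
$j=0$, this value is its current memory. If $P=P'v$, it is the first well-formed
entry labeled $(P',t)$ that $v$ has received from the last agent of $P'$, and
$\bot$ if there is none.
\item At time $t+2n(t+\delta+1)$, each agent $v$ reliably broadcasts its values
$e(P,t)$ as its $t$-report, using the instance $(v,t)$.
\item An agent adds $(k,b)$ to its memory when it accepts $b$ in the $k$th
instance of offers.
\item An agent adds a $t$-report of $v$ delivered in instance $(v,t)$ to its
memory as soon as its memory contains all items of the declared memory. For
$t>0$, it must also hold the $(t-1)$-report of $v$, whose declared memory must be
a subset of the new one.
\end{enumerate}

\begin{definition}
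\label{def:refute}
A set $U$ of items \textbf{refutes} $s\in\M$ iff, for some $t$ and some
$u,v\notin F_s$, it contains a $t$-report of $u$ with entry $x$ for a walk $P$
and a $t$-report of $v$ with entry $y\ne x$ for $Pv$, where $y\ne\bot$ or
$(u,v)\in K_s$.
\end{definition}

Refutation is the form that fault detection takes here. It extends the detection
of missing messages in~\cite{SSK20} by comparing the accounts of both endpoints,
as in dispute control~\cite{BH06}.

From now on, fix a run that conforms to $s^*\in\M$, and let $U^*$ be the set of
all items that ever enter the memory of a correct agent. If $U^*$ contains a
$t$-report of the last agent of $P$, we write $U^*(P,t)$ for its entry for $P$.

\begin{lemma}
\label{lem:memory}
\begin{enumerate}[(a)]
\item Every finite subset of $U^*$ is eventually in the memory of every correct
agent.
\item $U^*$ contains at most one $t$-report of each agent. With it, $U^*$
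contains a $t'$-report of this agent for each $t'<t$. The declared memories of
these reports are subsets of $U^*$ and grow with the index.
\item $U^*$ contains all reports broadcast by correct agents.
\item $U^*$ does not refute $s^*$. For all large $t$, we have
$U^*(Pv,t)=U^*(P,t)$ whenever the last channel of the walk $Pv$ is in $E_{s^*}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) follows from Lemma~\ref{lem:tools}(a,b) by induction on the order
in which a correct agent adds items. Statement (b) follows from
Lemma~\ref{lem:tools}(a) and rule~4, and (c) follows from (a) by induction on
$t$. For (d), let $v$ and the last agent of $P$ be correct. Then
$e(Pv,t)\in\{e(P,t),\bot\}$, and $e(Pv,t)=e(P,t)$ if the message in question has
delay at most $t+\delta$. This holds always on $K_{s^*}$, and for all large $t$
on $E_{s^*}$. \qed
\end{proof}

\head{Snapshots.}
Assign a hypothesis to each phase $k=1,2,\dots$ so that every hypothesis occurs
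infinitely often. The following notions refer to a fixed phase $k$, its
hypothesis $(\Sc,s^\circ)$, and the associated $T$, levels, and paths.

\begin{definition}
\label{def:snap}
Let $U$ be a set of items and $t\ge k$.
\begin{enumerate}[(a)]
\item $U$ \textbf{reads} $x$ on $(P,t)$ iff it contains a $t$-report with entry
$x$ for a walk that extends $P$ by zero or more channels of $T$.
\item $U$ has a \textbf{conflict} iff, for some $t\ge k$, it reads two different
values on some $(P,t)$ or reads $\bot$ on some $((w),t)$.
\item $U$ \textbf{sees} the attempt $(\ell,t)$ iff it has no conflict and reads
a value on $(P_{\ell,w},t)$ for each $w\in W_\ell$. The attempt
\textbf{succeeds} if none of these values is $\bot$ and their union contains an
offer $(k,b)$. Otherwise it \textbf{fails}.
\item $U$ \textbf{completes} level $\ell$ iff, for some $t\ge k$, it sees
$(\ell,t)$ succeed and sees $(\ell,t')$ fail for all $k\le t'<t$. The union
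obtained in $(\ell,t)$ is then the \textbf{snapshot} $S_\ell(U)$.
\item $U$ \textbf{seals} level $\ell$ iff there are $t\ge k$ and $s\in\Sc$ such
that
\begin{itemize}
\item for each agent outside $F_s$, it contains a $t$-report whose declared
memory completes $\ell$, and
\item it sees $(\ell',t')$ fail for all $\ell'<\ell$ and $k\le t'\le t$.
\end{itemize}
\item For finite $U$, let $\bit(U):=\bit(S_\ell(U))$, where $\ell$ is the least
level that $U$ completes. If there is none, $\bit(U)$ is the least $b$ with
$(k,b)\in U$, or $0$ if there is no such $b$.
\end{enumerate}
\end{definition}

The recursion in (f) ends because $S_\ell(U)$ has smaller depth than $U$. If
$U^*$ has no conflict, all its subsets agree on whatever they read. For subsets
of $U^*$, seeing, completing, and sealing are then preserved under adding items
of $U^*$, each is witnessed by finitely many items, and the snapshot
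$S_\ell:=S_\ell(U)$ does not depend on $U$.

\head{The protocol.}
Each agent holds a bit $x$, initially its input, and executes the phases
$k=1,2,\dots$ in order. Phase $k$ consists of the following steps.
\begin{enumerate}
\item Set $(g,x):=\text{adopt-commit}(x)$, and offer $x$ in the $k$th instance of
offers.
\item Wait until the time is at least $k$ and the current memory $U$ satisfies
one of these conditions:
\begin{itemize}
\item[(X1)] $U$ has a conflict;
\item[(X2)] for some $s\in\M\setminus\Sc$ that $U$ does not refute, $U$ contains
$k$-reports of all agents outside $F_s$;
\item[(X3)] $U$ seals a level.
\end{itemize}
Then set $c:=\bit(U)$.
\item If $g\ne\commit$, set $x:=c$.
\item Set $(g',x):=\text{adopt-commit}(x)$, using a new instance. If
$g'=\commit$, decide~$x$, unless a decision has already been made.
\end{enumerate}

\begin{lemma}
\label{lem:live}
Every correct agent finishes every phase.
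\end{lemma}

\begin{proof}
By induction on $k$, all correct agents start phase $k$ and finish step~1. Hence
$U^*$ contains an offer $(k,b)$. It suffices to show that they all finish
step~2, so suppose that one waits forever. By Lemma~\ref{lem:memory}, $U^*$ has
no conflict, as otherwise (X1) would come to hold, and $s^*\in\Sc$, as otherwise
(X2) would. Let $s^*=s_j$ in the enumeration of Lemma~\ref{lem:rank}.

Since $s^*$ mutes no member of $N_j$, each member has a simple $T$-path to a
correct agent. For $\ell\le j$, every path $P_{\ell,w}$ ends in
$N_\ell\subseteq N_j$ and thus extends along $T$ to a walk that ends in a correct
agent. So $U^*$ sees $(\ell,t)$ for all $\ell\le j$ and $t\ge k$.

We claim that $(j,t)$ succeeds for large $t$. Let $w\in W_j$. Every agent on
$P_{j,w}$ has a simple $T$-path to a correct agent: follow $P_{j,w}$ up to the
next channel of $E_{s^*}$, whose tail is correct, or else to its end in $N_j$.
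Hence $U^*$ reads a value on $(P,t)$ for every prefix $P$ of $P_{j,w}$.
Consecutive prefixes $P$ and $Pv$ give the same value. If the channel between
them is in $T$, this is because a value read on $(Pv,t)$ is also read on $(P,t)$.
If it is in $E_{s^*}$, it follows from Lemma~\ref{lem:memory}(d). So the value
read on $(P_{j,w},t)$ is the one read on $((w),t)$, which is not $\bot$. As $W_j$
is not suspect, it contains a correct $w$. For this $w$, the value is its memory
at time~$t$, which contains $(k,b)$ for large $t$. This proves the claim.

Let $\ell\le j$ be the least level with a successful attempt. Then $U^*$
completes~$\ell$, and so do the memories of all correct agents at some time
$t\ge k$. All attempts of lower levels fail. Thus $U^*$ seals $\ell$, with $t$
and $s^*$ as witnesses, and (X3) eventually holds for the waiting agent, a
contradiction. \qed
\end{proof}

\begin{lemma}
\label{lem:good}
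In some phase, all correct agents obtain the same bit $c$, and a correct agent
has offered $c$ in that phase.
\end{lemma}

\begin{proof}
Call an agent \emph{active} if $U^*$ contains a $t$-report of it for every $t$.
Let $\Sc^*$ consist of all $s\in\M$ such that $U^*$ does not refute $s$ and all
agents outside $F_s$ are active. By Lemma~\ref{lem:memory}, $s^*\in\Sc^*$. We
consider a sufficiently late phase $k$ with the hypothesis $(\Sc^*,s^*)$.

\smallskip\noindent
\emph{No correct agent leaves step~2 through (X2).} Let $s\notin\Sc^*$. If $U^*$
refutes $s$, then for large $k$ so does the memory of each correct agent from
time $k$ on. Otherwise, some agent outside $F_s$ is not active. For large $k$, it
has no $k$-report in $U^*$, by Lemma~\ref{lem:memory}(b).

\smallskip\noindent
\emph{No correct agent leaves step~2 through (X1).} Let $t\ge k$, and let $Pv$
be a walk whose last channel lies in $K_s\cup E_s$ for some $s\in\Sc^*$. Both
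endpoints of this channel are active, and $s$ is not refuted. Together with
Lemma~\ref{lem:memory}(d), this gives
\begin{align}
U^*(Pv,t)&\in\{U^*(P,t),\bot\}&&\text{in every case,}\label{eq:honest}\\
U^*(Pv,t)&=U^*(P,t)&&\text{if the channel is in $T$.}\label{eq:timely}
\end{align}
By~\eqref{eq:timely}, whenever $U^*$ reads a value on some $(P,t)$, the entry
$U^*(P,t)$ exists and equals this value. Since declared memories are not $\bot$,
there is no conflict in~$U^*$.

\smallskip\noindent
\emph{Snapshots are genuine.} If $(\ell,t)$ succeeds, then applying
\eqref{eq:honest} along $P_{\ell,w}$ shows that the value read on
$(P_{\ell,w},t)$ is the declared memory $U^*((w),t)$. Thus a snapshot taken in
the attempt $(\ell,t)$ satisfies
\begin{equation}
\label{eq:genuine}
S_\ell=\bigcup_{w\in W_\ell}U^*((w),t)\ \subseteq\ U^* .
\end{equation}

\noindent
\emph{A sealed level fixes the bit.} Suppose that $U^*$ seals $\ell$, with
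witnesses $t$ and $s$. We show, by induction on depth, that every finite
$U\subseteq U^*$ that completes some level at most $\ell$ has
$\bit(U)=\bit(S_\ell)$. Let $\ell'$ be the least level that $U$ completes, so
that $\bit(U)=\bit(S_{\ell'})$. If $\ell'=\ell$, we are done. If $\ell'<\ell$,
then $S_{\ell'}$ was taken in an attempt $(\ell',t')$ with $t'>t$, because all
attempts up to $t$ fail. As $W_{\ell'}$ is not suspect, it contains some
$w\notin F_s$. By~\eqref{eq:genuine} and Lemma~\ref{lem:memory}(b),
\[
U^*\supseteq S_{\ell'}\supseteq U^*((w),t')\supseteq U^*((w),t).
\]
The last set completes $\ell$, hence so does $S_{\ell'}$. Since $S_{\ell'}$ has
smaller depth than~$U$, the induction hypothesis gives
$\bit(S_{\ell'})=\bit(S_\ell)$.

\smallskip
Now let two correct agents leave step~2 with memories $U_1$ and $U_2$. These seal
levels $\ell_1$ and $\ell_2$, say with $\ell_1\le\ell_2$. By rule~4, $U_i$
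includes the declared memory of each of its reports, so it completes $\ell_i$.
Hence $\bit(U_1)=\bit(S_{\ell_2})=\bit(U_2)$. The recursion that defines this
bit $c$ ends in a snapshot, which contains an offer for phase $k$ and is a subset
of $U^*$. So $(k,c)\in U^*$, and a correct agent offered $c$ by
Lemma~\ref{lem:tools}(b). \qed
\end{proof}

\begin{theorem}
\label{thm:upper}
If $\M$ satisfies $\mathcal Q^3$ and no hypothesis has a vat, then the protocol
above solves consensus under $\M$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:live}, all correct agents execute all phases. If they start a
phase with the same bit $b$, both calls of adopt-commit return $(\commit,b)$ to
all of them. This proves the requirement on unanimous inputs.

Consider the first phase in which a correct agent decides, say $b$. All correct
agents end this phase with $b$, so they all decide $b$ in this phase or the next.

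Such a phase exists. In the phase given by Lemma~\ref{lem:good}, suppose that a
correct agent obtains $(\commit,b)$ in step~1. Then all correct agents offer $b$,
and so $c=b$. In any case, therefore, all correct agents hold $c$ after step~3
and obtain $(\commit,c)$ in step~4. \qed
\end{proof}

\section{Particular Timing Assumptions}
\label{sec:special}

\head{Known bounds.}
For time-bounded communication with fixed known bounds, a single candidate for a
vat has to be checked for each $\Sc$.

\begin{corollary}
Let $\M$ satisfy $\mathcal Q^3$, and let all $E_s$ be empty. Consensus is
solvable iff, for every nonempty $\Sc\subseteq\M$, the set
$\{p\mid\Out_T(p)\text{ is not suspect}\}$ is itself not suspect.
\end{corollary}

\begin{proof}
This set $A$ consists of the agents that no $s\in\Sc$ mutes, and
$W_s(A)=\In_T(A)=A$. So $A$ is a vat if it is suspect. Otherwise there is no vat,
by~\eqref{eq:vat}. \qed
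\end{proof}

For the rest of this section, let $f\ge1$ and $n>3f$.

\head{Bidirectional links.}
We regard symmetric sets of channels as undirected graphs on $\Ag$. An
\textbf{$f$-cover} of a set $B$ of edges is a set of at most $f$ agents that
contains an endpoint of each edge of $B$.

\begin{corollary}
\label{cor:undirected}
For symmetric $K$ and $E$, consensus is unsolvable under $\M(K,E,f)$ iff there
are a set of edges $B\subseteq K$ and an $f$-cover $F$ of $B$ such that each
connected component of $(K\setminus B)\cup(E-F)$ is contained in some $f$-cover
of $B$.
\end{corollary}

\begin{proof}
Here $\Out_T(p)$ is the component of $p$ in $T$. If all components are suspect,
then $\varnothing$ is a vat. If one is not, there is no vat, by~\eqref{eq:vat}.

Given a hypothesis whose components are all suspect, take
$B:=K\setminus\bigcup_{s\in\Sc}K_s$ and $F:=F_{s^\circ}$. Every $F_s$ with
$s\in\Sc$ is an $f$-cover of $B$, and $T=(K\setminus B)\cup(E-F)$. Conversely,
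given $B$ and $F$, let $\Sc$ consist of the scenarios whose fault sets are
$f$-covers of $B$, and let $s^\circ$ be the one with fault set $F$. Then
$T\subseteq(K\setminus B)\cup(E-F)$, so all components of $T$ are suspect. \qed
\end{proof}

By Remark~\ref{rem:robust}, the condition is unchanged by the signatures, FIFO
links, and global stabilization time of~\cite{GACNR24}. The next corollary shows
that the fault detection made possible by known bounds can decide solvability.

\begin{corollary}
\label{cor:island}
Let $G$ consist of all channels within a fixed set of $k$ agents. Consensus is
solvable under $\M(G,\varnothing,f)$ iff $k\ge2f$, and under
$\M(\varnothing,G,f)$ iff $k\ge2f+1$.
\end{corollary}

\begin{proof}
We apply Corollary~\ref{cor:undirected}, first with $K=G$. If $k<2f$, split the
clique into $X$ and $Y$ with $|X|\le f$ and $|Y|<f$, and let $B$ consist of the
edges between them. Each component lies in one of the $f$-covers $X$ and
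$Y\cup\{z\}$, with $z$ outside the clique.

If $k\ge2f$, suppose that all components of $G\setminus B$ lie in $f$-covers of
$B$, so that they have size at most $f$. All edges of the clique between
different components are in~$B$. The clique agents omitted by an $f$-cover
therefore lie in a single component, and the cover contains at least $k-f\ge f$
clique agents. Hence $k=2f$ and all $f$-covers lie within the clique. This leaves
an agent outside the clique uncovered, a contradiction.

With $E=G$ and $K=\varnothing$, we have $B=\varnothing$. All components of $G-F$
can be given size at most $f$ iff $k\le2f$. \qed
\end{proof}

\head{Directed channels with unknown bounds.}
A \textbf{source} of a scenario $s$ is an agent with at least $f$ outgoing
channels in $E_s$. Sources and the heads of these channels are correct by the
definition of a scenario.

\begin{corollary}
\label{cor:sources}
For $1\le k\le n-f$, let $\M_k$ consist of all scenarios $(F,\varnothing,E)$
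with $|F|\le f$ and at least $k$ sources. Consensus is solvable under $\M_k$ iff
$k\ge f+1$. It remains unsolvable if $f$ sources are guaranteed whose channels to
all other correct agents are in $E$.
\end{corollary}

\begin{proof}
A source of $s^\circ$ reaches more than $f$ agents along $T$, so no scenario
mutes it. By~\eqref{eq:vat}, a vat contains all sources of $s^\circ$ and has at
most $f$ members. Hence there is no vat if $k\ge f+1$.

For disjoint $F$ and $X$ with $|F|\le f$ and $|X|=f$, let $s_{F,X}$ be the
scenario $(F,\varnothing,E)$ in which $E$ consists of all channels from $X$ to
$\Ag\setminus F$. Let $\Sc$ be the set of these scenarios, fix $X$, and put
$s^\circ:=s_{\varnothing,X}$. Each $p\notin X$ is muted by $s=s_{\{p\},X}$, and
$W_s(X)=X$. This set is suspect, because $s_{X,X'}\in\Sc$ for any set $X'$ of
$f$ agents outside $X$. So $X$ is a vat, both under the assumption $\Sc$ and
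under $\M_k\supseteq\Sc$ for $k\le f$. \qed
\end{proof}

The assumption $\M_{f+1}$ allows the only timely channels to lead from $f+1$
correct agents to $f$ others. There is then no bisource, not even one formed by
timely paths. The minimality of bisources in~\cite{BMR15} therefore cannot be
read as saying that every sufficient pattern of directed channels contains one.

Finally, the informants in Def.~\ref{def:vat} cannot be dispensed with:
property~\eqref{eq:vat} alone does not characterize impossibility.

\begin{example}
Let $f=1$, let $E$ be a directed triangle $a\to b\to c\to a$, and consider
$\M(\varnothing,E,1)$. If $\Sc$ contains all scenarios and $F_{s^\circ}=\{c\}$,
then $\{a\}$ is suspect and all other agents can be muted. Nevertheless,
consensus is solvable. For any hypothesis, $T$ contains a channel of the
triangle, say $(a,b)$. By~\eqref{eq:vat}, only $\{a\}$ could be a vat. A
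scenario $s$ that mutes an agent $d$ outside the triangle has $F_s=\{d\}$ and
$E_s=E$. Then $W_s(\{a\})=\{a,b,c\}$, which is not suspect.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

For agents with perfect clocks and fault sets satisfying $\mathcal Q^3$, we
characterized the assumptions on known and unknown channel bounds under which
deterministic byzantine consensus is solvable. Fault detection determines which
groups remain suspect, and consensus is impossible exactly when such a group can
form a vat. The characterization does not cover timely channels that move during
a run, bounds that depend on the time or the message, or signed messages with
$n\le3f$. It also remains open which of the solvable cases admit efficient
protocols.

\appendix
\section{Appendix}
\label{sec:appendix}

We prove Lemma~\ref{lem:tools}. The constructions follow
\cite{ST87,Bra87,MMR15}, with thresholds replaced by fault sets. The
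adopt-commit abstraction is due to Gafni~\cite{Gaf98}. Instances are kept apart
by tags. A message sent to everybody is also handed to its sender.

Call a set \emph{small} if it is contained in $F_s$ for some $s\in\M$, and call
the complement of a small set a \emph{quorum}. The correct agents form a quorum,
and a set that is not small contains a correct agent. Three further facts follow
directly from~$\mathcal Q^3$. Any two quorums share a correct agent. The correct
members of a quorum form a set that is not small. If the correct agents are split
into two parts, one part is not small.

\head{Echoes.}
An agent \emph{echoes} a statement to everybody if it \emph{endorses} the
statement or has received echoes of it from a set that is not small. It
\emph{accepts} the statement upon echoes from a quorum. This has three
properties.
\begin{enumerate}[(1)]
\item A statement accepted by a correct agent was endorsed by a correct agent.
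Indeed, some correct agent echoed it, and the first to do so must have endorsed
it.
\item If the correct agents that echo a statement form a set that is not small,
then all correct agents echo it and hence accept it.
\item A statement accepted by one correct agent is accepted by all. This is (2),
applied to the correct members of the accepting quorum.
\end{enumerate}

\head{Offers.}
To offer a bit is to endorse it. If all correct agents offer bits, one bit is
offered by a set of correct agents that is not small. So (b) follows from
(1)--(3).

\head{Reliable broadcast.}
The sender sends its value to everybody. Each agent forwards to everybody the
first value it receives from the sender. An agent endorses a value that a quorum
has forwarded, and delivers a value when it accepts it. Since two quorums share a
correct agent, correct agents endorse at most one value. If the sender is
correct, they all endorse its value and no other. So (a) follows from (1)--(3).

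\head{Adopt-commit.}
Each agent offers its argument in a private instance of offers. It then reliably
broadcasts the first bit it accepts as its \emph{vote}. A delivered vote
\emph{counts} for an agent once that agent has accepted the bit. When the votes
of a quorum count, the agent reliably broadcasts a \emph{summary}, which is $b$
if these votes all equal $b$, and $*$ otherwise. A delivered summary $b$ counts
once votes for $b$ from a quorum count. A delivered summary $*$ counts once both
bits are accepted.

When the summaries of a quorum count, the agent returns $(\commit,b)$ if they
all equal the bit $b$. Otherwise it returns $(\adopt,b)$, where $b$ is a bit
among these summaries if there is one, and its own argument if not.

Whatever counts for one correct agent eventually counts for all, and the votes
and summaries of correct agents eventually count. So all correct agents return.
If they all call with $b$, only $b$ is accepted, only summaries $b$ count, and
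all return $(\commit,b)$. Finally, quorums intersect and each agent has at most
one delivered vote, so at most one bit ever counts as a summary. If a correct
agent returns $(\commit,b)$, the quorum used by any other correct agent includes
an agent with summary $b$. Hence that correct agent also returns the bit $b$,
which proves~(c). \qed

\end{document}
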